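\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\dist}{dist}
\title{\bf Exponential, Doubly Exponential or Finite-Time Decay: A Trichotomy in Linear Quadratic Control of It\^o Systems with Commensurate Delays}
\author{Claude}
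\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
This paper studies how fast a linear It\^o system with constant coefficients, commensurate point delays and one Brownian motion can be driven to rest in mean square. Exactly three behaviours occur. Either the attainable exponential rates are bounded, or the best decay of state and control is doubly exponential, of the form $\exp(-e^{ct})$ with a critical constant $0<c_*<\infty$, or the system can be stopped in finite time. Accordingly, the optimal quadratic cost with a terminal penalty $\mu$ on the state segment grows linearly in $\mu$, has an upper growth exponent that is positive but exponentially small in the horizon, or stays bounded for long horizons. The constant $c_*$ is computed for a controllable single-input drift without delay and a noise that is linear in one delayed state. For delayed backward equations, read as forward control systems, the middle case is impossible for every delay.

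\section{Introduction}

\emph{Stochastic differential delay equations} describe systems whose drift and noise intensity depend on the past. In \emph{linear quadratic} (LQ, for short) theory, a terminal constraint on a stochastic system is usually reached through a penalty. Lim and Zhou \cite{LZ01} solved the LQ problem for \emph{backward stochastic differential equations} (BSDEs, for short) in this way. The BSDE is read as a forward equation whose martingale integrand is a second control, and the terminal weight is sent to infinity. Meng and Shi \cite{MS20} carried this method over to the delayed BSDEs of Delong and Imkeller \cite{DI10}. They assume a small delay, an algebraic relation involving the penalized Riccati solutions, and delay coefficients that vanish next to both ends of the time interval. For a time-invariant system the last assumption removes the delay. If the delay is kept, the state is a whole segment of the path, and one has to ask what the penalized costs do as the weight on this segment grows. On an infinite horizon, the question becomes how fast state and control can be made to decay.

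Much is known when either the noise or the delay is absent. For deterministic retarded systems, null controllability and stabilizability at every exponential rate are governed by the same spectral condition (see \cite{C84,OP88}, and \cite{RSB17} for neutral systems). Henry \cite{H70} proved that a solution of an autonomous linear retarded equation which decays faster than every exponential vanishes after a finite time. For It\^o systems without delay, controllability was studied by Peng \cite{P94} and by Wang et al.\ \cite{WYYY17}. Recently Sun \cite{S26} gave Hautus criteria for systems with backward structure, and L\"u and Wang \cite{LW26} gave a Kalman-type classification. Stabilizing rates under multiplicative noise are considered in \cite{JNW25}, and the mean-square stability of uncontrolled equations with delayed diffusion in \cite{AT26}.

Noise and delay together produce a further behaviour. The equation
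$$dX(t)=u(t)dt+X(t-\delta)dW(t)$$
can be stabilized at every exponential rate, but it cannot be stopped. Its best decay is $\exp(-e^{ct})$, with critical constant $(\log2)/\delta$. This paper shows that, for constant coefficients and commensurate point delays, no other intermediate behaviour exists. The contributions are the following.
\begin{itemize}
\item Firstly, we prove two gap theorems. If every exponential rate is attainable, then so is a doubly exponential rate. If a sufficiently large doubly exponential rate is attainable, then the system can be stopped in finite time. The resulting three cases also describe the growth of the penalized LQ costs. No rank or smallness condition is imposed. See Theorem \ref{main}.
\item Secondly, we find the critical constant when the drift is a controllable single-input system without delay and the noise is linear in $X(t-\delta)$. In the middle case $e^{c_*\delta}$ is an explicit rational number. See Theorem \ref{explicit}.
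\item Thirdly, we treat the state equation of \cite{MS20} with constant coefficients and an arbitrary delay, read as a forward system. Its penalized costs are either linear in the penalty or bounded for long horizons, and three matrix equations decide which. See Theorem \ref{backward}.
\end{itemize}

To our knowledge, the two gaps and the critical constant are new. Several tools come from earlier work. The ring of entire exponential-rational functions is taken from the algebraic theory of delay systems \cite{KKT86,G97}. Suppressing multiplicative noise by high gains along a chain of subspaces goes back to Willems and Willems \cite{WW76,WW83}. The time-varying feedback in Theorem \ref{explicit} is of the kind used in \cite{SWHK17}.

Section 2 formulates the problems and proves two lemmas. Section 3 states the results. Section 4 contains the deterministic estimates behind the lower bounds, and Section 5 completes the proofs.

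\section{Preliminaries}

Let $\{\mathcal F_t\}_{t\ge0}$ be the augmented filtration of a one-dimensional Brownian motion $W$. We write $\|\cdot\|$ for the norm of $L^2(\R)$, $\delta_0$ for the Dirac mass at zero, and $K$ for constants that may change from line to line. For a subspace $E\subset\R^n$, $\pi_E$ is the orthogonal projection onto $E^\perp$.

Fix $\delta>0$ and an integer $q\ge1$. The state $X\in\R^n$ and the control $u\in\R^m$ are collected in $w=(X,u)\in\R^N$, $N=n+m$. For constant matrices $M_j,S_j\in\R^{n\times N}$, consider
\begin{equation}\label{sys}\left\{\begin{aligned}
dX(t)&=\sum_{j=0}^qM_jw(t-j\delta)\,dt+\sum_{j=0}^qS_jw(t-j\delta)\,dW(t),\quad t\ge0,\\
X(0)&=x,\qquad w(t)=\varphi(t),\quad t\in[-q\delta,0).
\end{aligned}\right.\end{equation}
The initial datum $\bx=(x,\varphi)$ belongs to the Hilbert space $\mathcal X=\R^n\times L^2(-q\delta,0;\R^N)$, and $\bx(t)=(X(t),w(t+\cdot))\in\mathcal X$ is the state segment at time $t$. A control is admissible if it is predictable and $\E\int_0^T|u|^2dt<\infty$ for all $T$.

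\vspace{1mm}
\textbf{Problem (LQ)$_\varrho$.} For a continuous weight $\varrho\ge1$, minimize $\E\int_0^\infty\varrho(t)|w(t)|^2dt$.
\vspace{1mm}

We call $\varrho$ \emph{attainable} if every $\bx\in\mathcal X$ admits a control of finite cost. The problem is then uniquely solvable, since the trajectories of finite cost form a closed affine subspace of a Hilbert space. Put
$$c_*:=\sup\big\{c>0:\ \exp(e^{ct})\mbox{ is attainable}\big\},\qquad\sup\emptyset:=0.$$

\textbf{Problem (LQ)$_{T,\mu}$.} For $T>0$ and $\mu\ge1$, minimize $\E\big[\int_0^T|w(t)|^2dt+\mu|\bx(T)|^2\big]$.
\vspace{1mm}

Let $v(T,\mu)$ be the supremum of the optimal cost over $|\bx|\le1$. It plays the role of the norm of the penalized Riccati solution in \cite{LZ01,MS20}. Its upper growth exponent is
$$\alpha(T):=\limsup_{\mu\to\infty}\frac{\log v(T,\mu)}{\log\mu}\in[0,1].$$
The bound $\alpha(T)\le1$ follows by taking $u=0$. Replacing $|w|^2$ by another positive definite quadratic form changes neither $c_*$ nor $\alpha$.

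Polynomials in $(s,z)$ act on distributions on $\R$, with $s$ as $d/dt$ and $z$ as the shift $f\mapsto f(\cdot-\delta)$. Set
$$J=(I,0)\in\R^{n\times N},\qquad M=\sum_jM_jz^j,\qquad S=\sum_jS_jz^j,\qquad\Delta=sJ-M.$$
A \emph{response} to $e\in\R^n$ is a deterministic $w\in L^2_{\rm loc}(\R;\R^N)$ that vanishes on $(-\infty,0)$ and satisfies $\Delta w=e\delta_0$. Thus it is a trajectory of the noiseless system starting from $(e,0)$. Clearly $|e|\le K\|w\|$. The first lemma says that a controller answers each increment of the noise by a response.

\begin{mylem}\label{dis}
Let $w$ solve (\ref{sys}) with datum $(e,0)$ and $\E\|w\|^2<\infty$, and put $y=Sw$. Then $\bar w=\E w$ is a response to $e$. There is a predictable $L^2$-valued process $(w^r)_{r\ge0}$ such that $w^r$ is a response to $y(r)$, $dr\otimes d\mathbb P$-a.e., and
\begin{equation}\label{iso}
\E\int_0^\infty\varrho|Lw|^2dt=\int_0^\infty\varrho|L\bar w|^2dt+\E\int_0^\infty\!\!\int_0^\infty\varrho(r+t)|(Lw^r)(t)|^2dt\,dr
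\end{equation}
for every Borel function $\varrho\ge0$ and every matrix $L$ over $\R[z]$.
\end{mylem}
\begin{proof}
Martingale representation in the Hilbert space $L^2(0,\infty;\R^N)$ gives $w=\bar w+\int_0^\infty\zeta^r\,dW(r)$. Since $w$ is adapted, $\zeta^r$ vanishes before time $r$. For a test function $\psi$, It\^o's formula yields
$$\langle\Delta w,\psi\rangle=\langle e,\psi(0)\rangle+\int_0^\infty\langle y(r),\psi(r)\rangle dW(r).$$
The left side is a bounded linear functional of $w$. Comparing the two representations for a countable dense set of test functions, we get $\Delta\bar w=e\delta_0$ and $\Delta\zeta^r=y(r)\delta_0(\cdot-r)$. Put $w^r=\zeta^r(r+\cdot)$. Then (\ref{iso}) is It\^o's isometry for bounded $\varrho$, and follows by monotone convergence in general.
\end{proof}

Let $\Bbbk=\R(s)$, and let $\cO\subset\Bbbk$ be the ring of proper rational functions. It is a principal ideal domain whose nonzero ideals are $s^{-b}\cO$, $b\ge0$. For $f\in\Bbbk[z]$ put $f^*(s)=f(s,e^{-\delta s})$. The map $f\mapsto f^*$ is injective. Define
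$$\cA=s^{-1}\cO[z],\qquad\cH=\{f\in\Bbbk[z]:\ f^*\mbox{ is entire}\}.$$
We identify $f\in\Bbbk[z]$ with the distribution supported in $[0,\infty)$ whose Laplace transform is $f^*$. Unless stated otherwise, $f$ acts by convolution with this distribution. For large $t$ the distribution is an exponential polynomial, and this tail creates a pole of $f^*$ unless it is zero. Hence the elements of $\cH$ have compact support.

Let $R$ be a $2n\times N$ matrix over $\R[s,z]$. A \emph{mode} of $R$ is an $\R^{2n}$-valued exponential polynomial $\xi$ such that $\langle Rf,\xi\rangle=0$ for all compactly supported distributions $f$. We fix a Smith form over $\Bbbk[z]$,
\begin{equation}\label{smith}
URV={\rm diag}(d_1,\dots,d_\ell,0),\qquad d_i\ne0,
\end{equation}
where the zero block may be rectangular or empty.

\begin{mylem}\label{alg}
A vector $p\in\R[s]^{2n}$ belongs to $R\cH^N$ if and only if

(a) $\langle p,\xi\rangle=0$ for every mode $\xi$ of $R$, and

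(b) $z^j$ divides $Qp$ whenever $Q$ is a row over $\R[s,z]$ and $z^j$ divides $QR$.

\noindent Condition (b) holds if $p\in R\,\Bbbk[[z]]^N$.
\end{mylem}
\begin{proof}
Only sufficiency needs proof. Up to sign, pairing with $t^je^{-s_0t}$ gives the $j$th derivative of the Laplace transform at $s_0$. By the Smith form over the holomorphic germs at $s_0$, condition (a) therefore implies that $R^*k=p$ has a holomorphic solution near each $s_0\in\mathbf C$.

The matrices $U^*,V^*$ and their inverses have finitely many poles. Hence $(Up)_i=0$ for $i>\ell$, and $(Up)_i^*/d_i^*$ has finitely many poles for $i\le\ell$. Let $b\in\R[s,z]$ be a denominator of $(Up)_i/d_i$ in lowest terms over $\Bbbk[z]$. By B\'ezout's identity, $b^*$ has finitely many zeros. By Hadamard's theorem it is a polynomial times an exponential, so $b$ is a monomial in $z$. Condition (b), applied to the $i$th row of $U$ cleared of denominators, shows that $z$ does not divide $b$. Thus $b$ is a unit, and $p=Rk_0$ with $k_0\in\Bbbk[z]^N$.

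Let $V_0$ consist of the last $N-\ell$ columns of $V$, cleared of denominators. Near each of its finitely many poles, $k_0^*$ differs from a holomorphic solution by $V_0^*$ times a meromorphic vector. Let $f(s)$ be the sum of the principal parts of these vectors. Then $k=k_0-V_0f$ solves $Rk=p$, and $k^*$ is entire. It remains to take real parts of the coefficients.
\end{proof}

\section{Classification of Decay Rates and Penalized Costs}

We first define two subspaces that separate the three cases. For subspaces $E\subset F\subset\R^n$, let $\cI(E,F)$ be the space of all $e\in\R^n$ for which some $k\in\cH^N$ satisfies
\begin{equation}\label{IJ}
\Delta k=e,\qquad\pi_FSk=0,\qquad\pi_ESk\mbox{ does not depend on }z.
\end{equation}
Let $\cJ(E,F)$ be defined in the same way with $k\in\cA^N$. Both spaces increase with $E$ and $F$.

The sequence $H_0=0$, $H_{j+1}=\cI(H_j,H_j)$ increases to a limit $H_*$. For $E\subset F$, let $\Phi_E(F)$ be the limit of the increasing sequence
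\begin{equation}\label{G}
G_0=E,\qquad G_{j+1}=E+\big(\cJ(E,F)\cap\cI(E,G_j)\big).
\end{equation}
Since $\Phi_E$ is monotone, the sequence
\begin{equation}\label{F}
F_0=\R^n,\qquad F_{j+1}=\Phi_E(F_j)
\end{equation}
decreases to a fixed point $\Psi(E)\supset E$ of $\Phi_E$. Finally, $E_0=0$, $E_{j+1}=\Psi(E_j)$ increases to a limit $E_*$. Each of these sequences is constant after at most $n$ steps.

\begin{mythm}\label{main}
For every system (\ref{sys}), exactly one of the following holds.
\begin{description}
\item[(I)] There is $\lambda>0$ such that $e^{2\lambda t}$ is not attainable. Moreover, $v(T,\mu)\ge e^{-2\lambda T}\mu$ for all $T$ and $\mu$, so that $\alpha\equiv1$.
\item[(II)] We have $0<c_*<\infty$. Moreover, there are $c,K>0$ such that
$$e^{-c_*T}\le\alpha(T)\le Ke^{-cT},\qquad T>0.$$
\item[(III)] There is $T_0$ such that every initial datum admits a control with $w=0$ on $(T_0,\infty)$. Moreover, $\sup_\mu v(T,\mu)<\infty$ for $T\ge T_0+q\delta$.
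\end{description}
Case (I) holds when $H_*\ne\R^n$, case (III) when $E_*=\R^n$, and case (II) otherwise.
\end{mythm}

\begin{Remark}
The theorem excludes best decay laws such as $\exp(-t\log t)$, $\exp(-t^2)$ or $\exp(-e^{t^2})$. It also shows that if $v(T,\mu)=\mu^{o(1)}$ for a single horizon $T$, then the penalized costs are bounded for all long horizons.
\end{Remark}

\begin{Remark}
All three cases occur for $dX=u\,dt+y\,dW$ with $n=m=1$. If $y=u$, then $\cI(0,0)=0$ and (I) holds. If $y=X$, the vectors $(0,-1)\in\cH^2$ and $(1/s,0)\in\cA^2$ give $E_*=\R$, and (III) holds. If $y=X(t-\delta)$, then (II) holds by the next theorem.
\end{Remark}

\begin{mythm}\label{explicit}
Consider
\begin{equation}\label{single}
dX(t)=[AX(t)+Bu(t)]dt+DX(t-\delta)dW(t),
\end{equation}
where $u$ is scalar, $(A,B)$ is controllable and $D\ne0$. Let $(D_{li})$ be the matrix of $D$ in the basis $B,AB,\dots,A^{n-1}B$, and put
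$$\rho=\min\Big\{\frac{2i}{2l-1}:\ 1\le l,i\le n,\ D_{li}\ne0\Big\}\ne1.$$
If $\rho<1$, then (I) holds. If $\rho>1$, then (II) holds and
$$c_*=\lim_{T\to\infty}\frac1T\log\frac1{\alpha(T)}=\frac{\log\rho}{\delta}.$$
\end{mythm}

Next consider the state equation of \cite{MS20} with constant coefficients,
\begin{equation}\label{bsde}\begin{aligned}
-dY(t)=\big[&AY(t)+\bar AY(t-\delta)+BZ(t)+\bar BZ(t-\delta)\\
&+Cu(t)+\bar Cu(t-\delta)\big]dt-Z(t)dW(t).
\end{aligned}\end{equation}
We regard it as a system (\ref{sys}) with state $Y$ and control $(Z,u)$. Thus $Y(0)$ is prescribed and the target is the zero segment, whereas in \cite{MS20} the initial value is free and the target is a random value of $Y(T)$.

\begin{mythm}\label{backward}
For (\ref{bsde}) and every $\delta>0$, case (II) does not occur. Case (I) holds if and only if, for some $k\ge1$, there are $V\in\R^{k\times n}\setminus\{0\}$ and $\Lambda,\Theta\in\R^{k\times k}$ such that
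\begin{equation}\label{hautus}
\Lambda V+VA+e^{-\delta\Lambda}V\bar A=0,\qquad VB+e^{-\delta\Lambda}V\bar B=\Theta V,\qquad VC+e^{-\delta\Lambda}V\bar C=0.
\end{equation}
\end{mythm}

\begin{Remark}
Under (\ref{hautus}), the process
$$\tilde Y(t)=VY(t)-\int_{t-\delta}^te^{(t-r-\delta)\Lambda}V(\bar AY+\bar BZ+\bar Cu)(r)\,dr$$
solves $d\tilde Y=(\Lambda\tilde Y-\Theta\tilde Z)dt+\tilde ZdW$ with $\tilde Z=VZ$. So the only obstruction is an ordinary BSDE, without delay or control, contained in (\ref{bsde}). Compare \cite{S26} for systems without delay.
\end{Remark}

\section{Estimates for Deterministic Responses}

Fix a subspace $E$. For a response $w$ to $e$, write
$$R=\begin{pmatrix}\Delta\\ \pi_ES\end{pmatrix},\qquad y=Sw,\qquad g=\pi_Ey,\qquad p=Rw=(e\delta_0,g).$$
We shall estimate the distance from $e$ to the spaces $\cI$ and $\cJ$. Each of them will be written as the common kernel of a family of linear forms on $\R^n$. Finitely many of these forms control the distance, so it suffices to estimate one form at a time.

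\begin{mylem}\label{expo}
There are $\lambda_0,K>0$ such that $\dist(e,\cI(E,E))\le K\int_0^\infty e^{\lambda_0t}|g|dt$ for every response with $\int_0^\infty e^{\lambda_0t}|w|dt<\infty$.
\end{mylem}
\begin{proof}
We have $e\in\cI(E,E)$ if and only if $(e,0)\in R\cH^N$, so Lemma \ref{alg} applies. If $\xi$ is a mode and $\lambda_0$ exceeds its growth rate, then $\langle p,\xi\rangle=0$, and so $\langle(e\delta_0,0),\xi\rangle=-\langle(0,g),\xi\rangle$. If $z^j$ divides $QR$, then $Qp$ vanishes on $(-\infty,j\delta)$. Hence $|\langle Q(e\delta_0,0),\psi\rangle|\le K\int_0^\infty|g|dt$ for each test function $\psi$ supported there. Conditions (a) and (b) say precisely that these two families of forms vanish at $e$.
\end{proof}

The second gap requires finer estimates, for responses whose $g$ is very small after a short time. For $a\ge1$ and $0<h\le1/2$, put
$$\cE_a(w)=\int_0^\infty\exp(e^{at})|w|^2dt,\qquad\cR_a(w,h)=h\,\cE_a(w)+\int_{\delta/2}^\infty h^{-ae^{at}}|g|^2dt.$$
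A quantity $\mathfrak n(w)$ is \emph{negligible} if there are $a,K$ such that $|\mathfrak n(w)|^2\le K\cR_a(w,h)$ for all $h$ and all responses with $\cE_a(w)<\infty$. Finite sums of negligible quantities are negligible, and so is $\int_{\delta/2}^\infty e^{\lambda t}|g|dt$ for every $\lambda$. Negative powers of $h$ can be absorbed, because
\begin{equation}\label{absorb}
h^{-b}\cR_a(w,h^{b+1})\le\cR_{a(b+1)+b}(w,h).
\end{equation}

Let $\II=(-\delta/2,\delta)$. A distribution $f$ depending on $w$ is \emph{negligible on} $\II$ if, for some $b$ and some negligible $\mathfrak n$, we have $|\langle f,\psi\rangle|\le\mathfrak n(w)\|\psi\|_{C^b}$ for all $\psi\in C_c^\infty(\II)$. For $f$ supported in $[0,\infty)$, put $f_j=f(\cdot+j\delta)|_\II$. Since $f_j=0$ for $j<0$, the map $f\mapsto\sum_{j\ge0}f_jz^j$ commutes with $s$ and $z$. Each $p_j$ with $j\ge1$ is negligible on $\II$. Finally, let
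$$\cN=\Bbbk^{2n}\cap R\,\Bbbk[z]^N.$$

\begin{mylem}\label{tail}
If a row $Q$ over $\Bbbk$ annihilates $\cN$, then $Qp$ is negligible on $\II$.
\end{mylem}
\begin{proof}
\emph{Step 1.} Let $B_1,\dots,B_\ell$ be the first $\ell$ rows of $V^{-1}$ in (\ref{smith}), cleared of denominators. We claim that $(B_iw)_j$ is negligible on $\II$ for all $j$ beyond some $j_0$.

Fix $i$. By (\ref{smith}), $dB_i=U'R$ for a row $U'$ over $\R[s,z]$ and a polynomial $d=\sum_{j=0}^l\sigma_j(s)z^j$ with $\sigma_l\ne0$. Choose $\lambda>0$ so that all zeros of $\sigma_l$ have real part greater than $-\lambda$, and put
\begin{equation}\label{tailnorm}
|f|_T^2=\int_T^\infty e^{2\lambda t}|f(t)|^2dt.
\end{equation}
In this step, rational functions act as multipliers of the Laplace transform on the line ${\rm Re}\,s=-\lambda$. A proper function with all poles to the right of this line is then convolution with a measure on $(-\infty,0]$ that integrates $e^{\lambda t}$. It is therefore bounded for $|\cdot|_T$, uniformly in $T$.

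Take $b$ larger than the degree of $B_i$ in $s$, and let $f=s^{-b}B_iw$. Then $|\dot f|_T\le K\cE_1(w)^{1/2}$, and
$$s^{-b'}f=-\sum_{j<l}\frac{\sigma_j}{s^{b'}\sigma_l}z^{j-l}f+\frac{U'}{s^{b+b'}\sigma_l}z^{-l}p.$$
For large $b'$ all coefficients on the right are strictly proper. With $T_1=\delta\deg_zU'$, this gives
$$|s^{-b'}f|_T\le K\big(|f|_{T+\delta}+|g|_{T-T_1}\big),\qquad T>T_1.$$
Convolution with a mollifier supported in $[-h,0]$ shows that $|f|_T\le Kh|\dot f|_T+Kh^{-b'}|s^{-b'}f|_T$. Put $\tau_j=|f|_{T_1+(j+1)\delta}$ and $\gamma_j=|g|_{(j+1)\delta}$. For some $\beta>0$ we obtain
$$\tau_j\le Kh\,\cE_1(w)^{1/2}+h^{-\beta}(\tau_{j+1}+\gamma_j),\qquad j\ge0,\quad0<h\le1/2.$$
Let $\vartheta=\beta+2$, and use the $j$th inequality with $h^{\vartheta^j}$ in place of $h$. Since $\vartheta^j-\beta\sum_{r<j}\vartheta^r\ge1+j$, iteration yields
$$\tau_0\le2Kh\,\cE_1(w)^{1/2}+\sum_{j<k}h^{-\vartheta^{j+1}}\gamma_j+h^{-\vartheta^k}\tau_k.$$
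We have $\tau_k\le K|w|_{k\delta-K}$. So the last term tends to zero if $\cE_a(w)<\infty$ and $e^{a\delta}>\vartheta$. For large $a$ we also have $\gamma_j\le h^{2\vartheta^{j+1}}\cR_a(w,h)^{1/2}$. Hence $\tau_0$ is negligible. As $B_iw=s^bf$, the claim follows.

\emph{Step 2.} On $\Bbbk[[z]]^N$ consider the $\Bbbk$-linear forms given by the components of the coefficients $(Rk)_j$, $j\ge1$, and by $(B_ik)_j$, $i\le\ell$, $j\ge j_0$. If all of them vanish at $k$, then $Rk\in\cN$, since $Rk$ depends only on the first $\ell$ entries of $V^{-1}k$. In that case $Q(Rk)_0=0$.

All these forms involve finitely many coefficients of $k$, and $\Bbbk[[z]]^N$ is the dual of the space of such forms. Thus $k\mapsto Q(Rk)_0$ is a finite linear combination of the listed forms. Multiply this identity by a common denominator $\sigma(s)$ of its coefficients and of $Q$, and substitute $\sum_jw_jz^j$ for $k$. By Step 1, $\sigma Qp$ is negligible on $\II$.

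Let $\gamma$ be the fundamental solution of $\sigma$ supported in $[0,\infty)$. Let $\chi$ be smooth, equal to $1$ near $[0,\infty)$ and to $0$ on $(-\infty,-\delta/4]$. For $\psi\in C_c^\infty(\II)$,
$$\langle Qp,\psi\rangle=\langle\sigma Qp,\tilde\psi\rangle,\qquad\tilde\psi(t)=\chi(t)\int_0^\infty\gamma(r)\psi(t+r)dr.$$
Here $\tilde\psi\in C_c^\infty(\II)$ and $\|\tilde\psi\|_{C^j}\le K_j\|\psi\|_{C^j}$ for every $j$, which proves the lemma.
\end{proof}

\begin{mypro}\label{key}
Let $F$ and $G$ be subspaces containing $E$. There are $a,K$ such that, for all $0<h\le1/2$ and all responses with $\cE_a(w)<\infty$,
\begin{align}
\dist(e,\cI(E,G))^2&\le K\Big(\int_0^{\delta/2}|\pi_Gy|dt\Big)^2+K\cR_a(w,h),\label{estI}\\
\dist(e,\cJ(E,F))^2&\le Kh^{-a}\|\pi_Fy\|^2+K\cR_a(w,h).\label{estJ}
\end{align}
\end{mypro}
\begin{proof}
Write $P_G={\rm diag}(I,\pi_G)$, and define $P_F$ likewise.

\emph{Proof of (\ref{estI}).} Let $\cN_0=\R[s]^{2n}\cap R\cH^N$ and $\cN_1=\R[s]^{2n}\cap\cN$. We first show that $\langle p,\xi\rangle$ is negligible for every exponential polynomial $\xi$ that annihilates $\cN_0$.

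The quotient $\cN_1/\cN_0$ is a finitely generated torsion $\R[s]$-module, so it has finite dimension. By Lemma \ref{alg}, the modes of $R$ separate its points. Modes annihilate $p$, so after subtracting one we may assume that $\xi$ annihilates $\cN_1$. Since $\R[s]^{2n}/\cN_1$ is torsion free, there is a polynomial projection $\Pi(s)$ with kernel $\cN_1$. Comparing Taylor series at zero gives $\xi=\Pi(-s)^\top\xi$. If $\chi\in C_c^\infty(\II)$ equals $1$ near $[0,\delta/2]$, then
$$\langle p,\xi\rangle=\langle\Pi p,\chi\xi\rangle+\big\langle p,\Pi(-s)^\top((1-\chi)\xi)\big\rangle.$$
The first term is negligible by Lemma \ref{tail}. The second is bounded by $K\int_{\delta/2}^\infty e^{Kt}|g|dt$, which is negligible too.

An element of $\cH$ that does not depend on $z$ is a polynomial. Hence $e\in\cI(E,G)$ if and only if $(e,0)\in P_G\cN_0$. By the Smith form over $\R[s]$, this holds if and only if $\langle(e\delta_0,0),\xi\rangle=0$ for all exponential polynomials $\xi$ annihilating $P_G\cN_0$. For such $\xi$,
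$$\langle(e\delta_0,0),\xi\rangle=\langle p,P_G\xi\rangle-\langle(0,\pi_Gy),\xi\rangle.$$
The first term on the right is negligible. Splitting the second at $\delta/2$ and using $|\pi_Gy|\le|g|$, we obtain (\ref{estI}).

\emph{Proof of (\ref{estJ}).} Since $R$ has degree one in $s$, $R\cA^N\subset\cO[z]^{2n}$. Let $\cL=\cO^{2n}\cap R\cA^N$. Then $e\in\cJ(E,F)$ if and only if $(e,0)\in P_F\cL$. For a row $Q$ over $\R[s]$ and $f\in\cO^{2n}$, let $[Q,f]$ be the constant term in the expansion of $Qf$ at infinity. This identifies the rows of degree less than $b$ with the dual of $\cO^{2n}/s^{-b}\cO^{2n}$. By the Smith form over $\cO$, the space $\cJ(E,F)$ is the common kernel of the forms $e\mapsto[Q,(e,0)]$, where $Q=QP_F$ and $[Q,\cL]=0$. Fix such a $Q$.

Choose $\psi\in C_c^\infty(-\delta/2,\delta/2)$ equal to $1$ near zero, and put $\psi_h=\psi(\cdot/h)$. Then
$$[Q,(e,0)]=\langle Qp,\psi_h\rangle-\langle Q(0,\pi_Fy),\psi_h\rangle.$$
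In view of (\ref{absorb}), it suffices to find a negligible $\mathfrak n$ such that
\begin{equation}\label{goal}
|\langle Qp,\psi_h\rangle|\le Kh^{1/2}\cE_1(w)^{1/2}+h^{-K}\mathfrak n(w).
\end{equation}

The ring $\cO[z]$ is Noetherian, so $R\,\Bbbk[z]^N\cap\cO[z]^{2n}$ is finitely generated. Hence there is $b>\deg Q$ such that
\begin{equation}\label{noeth}
R\,\Bbbk[z]^N\cap s^{-b}\cO[z]^{2n}\subset R\cA^N.
\end{equation}
Put
$$\mathcal W=R\cA^N+s^{-b}\cO[z]^{2n},\qquad\cL_1=(\cN\cap\cO^{2n})+s^{-b}\cO^{2n},\qquad\cL_2=\cO^{2n}\cap\mathcal W.$$
By (\ref{noeth}), $\cN\cap\cL_2\subset\cL$. Thus $\cL_1\cap\cL_2\subset\cL+s^{-b}\cO^{2n}$, and $Q$ annihilates this space. Both $\cL_1$ and $\cL_2$ contain $s^{-b}\cO^{2n}$. Therefore $Q=Q'+Q''$, where $Q',Q''$ have degree less than $b$ and $[Q',\cL_1]=[Q'',\cL_2]=0$. We prove (\ref{goal}) for each part.

Let $\Pi'$ be an $\cO$-linear projection of $\cO^{2n}$ onto its direct summand $\cN\cap\cO^{2n}$. For $f$ in this summand, $[Q',s^{-i}f]=0$ for all $i\ge0$. So $Q'\Pi'$ is strictly proper, and $Q'\Pi'p$ is bounded on $\II$ by $K\|w\|$. The row $Q'-Q'\Pi'$ annihilates $\cN$, and Lemma \ref{tail} applies to it. This gives (\ref{goal}) for $Q'$.

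The form $[Q'',\cdot]$ extends to a real linear form on $\cO[z]^{2n}$ that vanishes on $\mathcal W$. The extension is $\sum_jf_jz^j\mapsto\sum_j[Q_j,f_j]$, with $Q_0=Q''$ and $\deg Q_j<b$. Write $R=\sum_{i=0}^qR_i(s)z^i$. Vanishing on $R\cA^N$ means that
\begin{equation}\label{rec}
c_j:=\sum_{i=0}^qQ_{j+i}R_i\quad\mbox{is a constant row for every }j\ge0.
\end{equation}
The initial blocks $(Q_0,\dots,Q_q)$ of the solutions of (\ref{rec}) with degrees less than $b$ form a finite-dimensional space. On this space choose a linear map that sends each block to the next block of some solution extending it. Iterating this map, we may assume that $Q_j$ grows at most exponentially, with $Q_0$ unchanged. Since $p_j=\sum_iR_iw_{j-i}$, we then have the absolutely convergent identity
$$\langle Q''p,\psi_h\rangle=\sum_{j\ge0}\langle c_jw_j,\psi_h\rangle-\sum_{j\ge1}\langle Q_jp_j,\psi_h\rangle.$$
The first sum is bounded by $Kh^{1/2}\cE_1(w)^{1/2}$, and the second by $Kh^{-b}\int_{\delta/2}^\infty e^{Kt}|g|dt$. This gives (\ref{goal}) for $Q''$.
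\end{proof}

\section{Proofs of Theorems \ref{main}, \ref{explicit} and \ref{backward}}

We first construct fast controls, then prove the two lower bounds, and finally pass to the penalized problem.

\begin{mypro}\label{construct}
If $H_*=\R^n$, there are $c,K>0$ such that, for all large $\nu$ and all $\bx$, some control satisfies
\begin{equation}\label{fast}
\E\int_0^\infty\nu^{e^{ct}}|w(t)|^2dt\le K\nu^K|\bx|^2.
\end{equation}
If $E_*=\R^n$, then (\ref{fast}) can be achieved with $w=0$ after a fixed time $T_0$.
\end{mypro}
\begin{proof}
\emph{Step 1: a triangular basis.} In both cases we choose a basis $e_1,\dots,e_n$ and vectors $f_j\in\cH^N$, $f_j'\in\cA^N$ such that
\begin{equation}\label{basis}
\Delta f_j=\Delta f'_j=e_j,\qquad Sf_j\in{\rm span}_{\cH}(e_1,\dots,e_{j-1}).
\end{equation}
If $H_*=\R^n$, a basis adapted to the chain $(H_j)$ provides the $f_j$. Let $\Gamma$ be the matrix with $\Gamma e_j=f_j$, and put $A_z=MJ^\top$. Then $\Delta\Gamma=I$ and $\Delta J^\top=sI-A_z$. So for large $r$ we can take
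\begin{equation}\label{proper}
f'_j=\sum_{i<r}s^{-i-1}J^\top A_z^ie_j+s^{-r}\Gamma A_z^re_j.
\end{equation}

If $E_*=\R^n$, say $E_p=\R^n$, refine each inclusion $E_{l-1}\subset E_l$ by the chain (\ref{G}) with $(E,F)=(E_{l-1},E_l)$. This chain ends at $E_l$. At each of its steps take the new basis vectors from $\cJ(E,F)\cap\cI(E,G_i)$. Then (\ref{basis}) holds. In addition, for $e_j\in E_l\setminus E_{l-1}$, both $f_j$ and $f_j'$ satisfy (\ref{IJ}) with $(E,F)=(E_{l-1},E_l)$.

\emph{Step 2: responses with a small gain.} Write $f_j'=P_j/d$, where $d\in\R[s]$ has degree $r\ge1$ and the $P_j$ are polynomial vectors of degree less than $r$ in $s$. Let $\gamma$ be the fundamental solution of $d$ supported in $[0,\infty)$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $0<\eta\le1$ put
$$\gamma_\eta=\chi(\cdot/\eta)\gamma,\qquad\phi_\eta=\delta_0-d(s)\gamma_\eta,\qquad f_j^\eta=\phi_\eta*f_j+P_j\gamma_\eta.$$
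The function $\phi_\eta$ is smooth and supported in $[0,\eta]$, and each of its derivatives is bounded by a constant times a power of $1/\eta$. For $i<r$ we have $\gamma^{(i)}(t)=O(t^{r-1-i})$ as $t\downarrow0$. So the derivatives of $\gamma_\eta$ of order less than $r$ are bounded uniformly in $\eta$, and $\|P_j\gamma_\eta\|^2\le K\eta$. Thus $f_j^\eta$ is a bounded response to $e_j$, supported in a fixed compact interval. In the coordinates of the chosen basis, (\ref{basis}) gives, for some $b$,
$$\|f_j^\eta\|^2\le K\eta^{-b},\qquad\|(Sf_j^\eta)_i\|^2\le K\eta\quad\mbox{for }i\ge j.$$

Let $\beta_n=0$ and $\beta_{j-1}=(b+1)(\beta_j+1)$. For $0<\varepsilon\le1$ put $|x|_\varepsilon^2=\sum_j\varepsilon^{\beta_j}x_j^2$. Define the matrix function $\Gamma_\varepsilon$ by $\Gamma_\varepsilon e_j=f_j^{\eta_j}$, where $\eta_j=\varepsilon^{\beta_j+1}$. Since $\varepsilon^{\beta_{j-1}}\eta_j^{-b}=\eta_j$, there are $K_0\ge1$ and $\kappa>0$ such that
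\begin{equation}\label{gain}
\int_0^\infty|S\Gamma_\varepsilon x|_\varepsilon^2dt\le K_0\varepsilon|x|_\varepsilon^2,\qquad\|\Gamma_\varepsilon x\|^2\le K_0\varepsilon^{-\kappa}|x|_\varepsilon^2.
\end{equation}

\emph{Step 3: successive generations of noise.} Extend $\varphi$ by zero and put
$$w^{(0)}=\varphi+\Gamma_1*\big(x\delta_0+\mathbf 1_{(0,\infty)}M\varphi\big),\qquad y^{(0)}=\mathbf 1_{(0,\infty)}Sw^{(0)}.$$
Then $w^{(0)}$ solves the noiseless equation with datum $\bx$, and $\|w^{(0)}\|\le K|\bx|$. Fix $L$ such that $w^{(0)}$, $y^{(0)}$, $\Gamma_\varepsilon$ and $S\Gamma_\varepsilon$ always vanish after time $L$. For $\nu\ge2$ and $k\ge1$ define
$$\theta=\frac{\kappa+2}{\kappa+1},\qquad\varepsilon_k=K_0^{-1}\nu^{-\theta^k},\qquad w^{(k)}(t)=\int_0^t\Gamma_{\varepsilon_k}(t-r)y^{(k-1)}(r)dW(r),$$
and $y^{(k)}=Sw^{(k)}$. By the stochastic Fubini theorem,
$$dX^{(k)}=Mw^{(k)}dt+y^{(k-1)}dW,\qquad X^{(k)}(0)=0.$$
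Since $|\cdot|_{\varepsilon_{k+1}}\le|\cdot|_{\varepsilon_k}$, It\^o's isometry and (\ref{gain}) give
$$\E\|w^{(k)}\|^2\le K\nu^{\kappa\theta^k-(\theta+\dots+\theta^{k-1})}|\bx|^2=K\nu^{\kappa+2-\theta^k}|\bx|^2.$$
So $w=\sum_{k\ge0}w^{(k)}$ converges and solves (\ref{sys}). The term $w^{(k)}$ vanishes after time $(k+1)L$. Choose $c>0$ with $e^{cL}<\theta$. Then $\theta^k-e^{c(k+1)L}\ge k-K$, and Minkowski's inequality gives (\ref{fast}).

\emph{Step 4: finite time.} Let $E_p=\R^n$, and use the second basis of Step 1. By (\ref{IJ}), $(S\Gamma_\varepsilon)(t)$ maps $E_l$ into $E_l$ for all $t$, and into $E_{l-1}$ for $t>\varepsilon$. We claim that
$$y^{(k)}(t)\in E_{p-l}\quad\mbox{for }t>lL+\varepsilon_1+\dots+\varepsilon_k,\quad1\le l\le p.$$
This is clear for $k=0$. Assume it for $k-1$, and consider the integral defining $y^{(k)}(t)$. If $t-r\le\varepsilon_k$, then $y^{(k-1)}(r)\in E_{p-l}$. If $\varepsilon_k<t-r\le L$, then $y^{(k-1)}(r)\in E_{p-l+1}$. In both cases the integrand lies in $E_{p-l}$, which proves the claim. Taking $l=p$, we find that $w$ vanishes after $T_0=(p+1)L+\sum_{k\ge1}2^{-\theta^k}$.
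\end{proof}

\begin{mypro}\label{lower}
There are $\lambda,c_0>0$, depending only on the system, such that every solution of (\ref{sys}) with datum $(e,0)$ has the following properties.

(i) If $\E\int_0^\infty e^{2\lambda t}|w|^2dt<\infty$, then $e\in H_*$.

(ii) If $\E\int_0^\infty\exp(e^{ct})|w|^2dt<\infty$ for some $c>c_0$, then $e\in E_*$.
\end{mypro}
\begin{proof}
(i) Let $E=H_*$, so that $\cI(E,E)=E$. By Lemma \ref{expo} and the Cauchy--Schwarz inequality, we can fix $\lambda$ so large that $|\pi_Ee|^2\le\int_0^\infty e^{2\lambda t}|g|^2dt$ for all responses in $L^2(e^{2\lambda t}dt)$. Applying this to $\bar w$ and $w^r$ in (\ref{iso}), we get
$$\E\int_0^\infty e^{2\lambda t}|\pi_Ey(t)|^2dt\ge|\pi_Ee|^2+\E\int_0^\infty e^{2\lambda r}|\pi_Ey(r)|^2dr.$$
The two integrals are equal and finite, so $\pi_Ee=0$.

(ii) Let $E=E_*$. Then the sequence (\ref{F}) decreases from $\R^n$ to $E$. For each of the finitely many distinct pairs $(F,G)=(F_j,F_{j+1})$, we have $\cJ(E,F)\cap\cI(E,G)\subset G$. Hence
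$$|\pi_Ge|\le K\dist(e,\cJ(E,F))+K\dist(e,\cI(E,G)),\qquad e\in\R^n.$$
Apply Proposition \ref{key}, and split the integral in (\ref{estI}) at a point $\epsilon\in(0,\delta/2)$. The square of the integral over $(0,\epsilon)$ is at most $\epsilon\|\pi_Gy\|^2$. Thus there are $\epsilon,a,K$, depending only on the system, such that every response with $\cE_a(w)<\infty$ satisfies
\begin{equation}\label{step}
|\pi_Ge|^2\le\frac12\|\pi_Gy\|^2+Kh^{-a}\|\pi_Fy\|^2+Kh\,\cE_a(w)+K\int_\epsilon^\infty h^{-ae^{at}}|\pi_Ey|^2dt.
\end{equation}

Now let $w$ be the given stochastic solution, with $c\ge a$. From here on $K$ may depend on $w$, but not on $T$ or $h$. Put
$$m_G(T)=\E\int_T^\infty|\pi_Gy|^2dt,\qquad\Xi_a(T,h)=h+\E\int_{T+\epsilon}^\infty h^{-ae^{a(t-T)}}|\pi_Ey|^2dt.$$
By (\ref{iso}), $\E\int_0^\infty\cE_a(w^r)dr\le\E\,\cE_a(w)<\infty$. Apply (\ref{step}) to $w^r$, integrate over $r\ge T$, take expectations and use (\ref{iso}) again. This yields
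$$m_G(T)\le\tfrac12m_G(T)+Kh^{-a}m_F(T)+K\Xi_a(T,h).$$
We have $m_{F_0}=0$, and $\Xi_a$ satisfies the analogue of (\ref{absorb}). Induction along the sequence $(F_j)$ therefore gives a number $\bar a\ge a$, depending only on the system, such that
\begin{equation}\label{three}
m(T):=m_E(T)\le K\Xi_{\bar a}(T,h),\qquad T\ge0,\quad0<h\le1/2.
\end{equation}
Choose $c_0\ge\bar a$ such that
$$e^{c_0j\epsilon}\ge2\bar ae^{\bar a(j+1)\epsilon}+j+1\qquad\mbox{for all }j\ge1.$$

Suppose that $c>c_0$ and that $m$ never vanishes. Since $m(T)\le K\exp(-e^{c(T-q\delta)})$, the continuous function $e^{-c_0T}\log(1/m(T))$ tends to infinity. So there are arbitrarily large $T$ at which it attains its minimum over $[T,\infty)$. For these $T$,
$$m(T+t)\le m(T)^{e^{c_0t}},\qquad t\ge0.$$
Take $h=m(T)^2$ in (\ref{three}), and split the integral into intervals of length $\epsilon$. We obtain
$$m(T)\le K\Big(m(T)^2+\sum_{j\ge1}m(T)^{j+1}\Big).$$
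This is impossible for large $T$, because $m(T)\to0$.

Hence $m$ vanishes somewhere. If $m(T+\epsilon)=0$, letting $h\to0$ in (\ref{three}) gives $m(T)=0$. As $m$ is nonincreasing, it follows that $m(0)=0$, and so $\pi_ES\bar w=0$. Finally, (\ref{step}) for $\bar w$ with $G=E$ gives $|\pi_Ee|^2\le Kh$ for all $h$. Thus $e\in E$.
\end{proof}

\begin{mylem}\label{pen}
(i) If $e^{2\lambda t}$ is not attainable, then $v(T,\mu)\ge e^{-2\lambda T}\mu$.

(ii) For every system and every $T>0$, $\alpha(T)\ge e^{-c_*T}$.

(iii) If (\ref{fast}) can be achieved for all large $\nu$ and all $\bx$, then $\alpha(T)\le Ke^{-cT}$.
\end{mylem}
\begin{proof}
The optimal control of \textbf{Problem (LQ)$_{T,\mu}$} is a bounded linear function of $\bx$. By independence, it can be applied to the random datum $\bx(kT)$ with the Brownian motion $W(kT+\cdot)-W(kT)$. Using a penalty $\mu_{k+1}$ on $[kT,(k+1)T]$, we get a control such that
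\begin{equation}\label{concat}
\E\int_{kT}^{(k+1)T}|w|^2dt+\mu_{k+1}\E|\bx((k+1)T)|^2\le v(T,\mu_{k+1})\,\E|\bx(kT)|^2.
\end{equation}

(i) With $\mu_k=\mu$, the integral in (\ref{concat}) is at most $K(v(T,\mu)/\mu)^k$. If $v(T,\mu)<e^{-2\lambda T}\mu$, this makes $e^{2\lambda t}$ attainable.

(ii) We may assume $\alpha(T)<1$. Let $\alpha(T)<\beta'<\beta<1$, and choose $\mu_0>1$ with $v(T,\mu)\le\mu^{\beta'}$ for $\mu\ge\mu_0$. Put $\mu_k=\mu_0^{\beta^{-k}}$, so that $v(T,\mu_{k+1})\le\mu_k^{\beta'/\beta}$. Then $\mu_k\E|\bx(kT)|^2$ is nonincreasing, and the integral in (\ref{concat}) is at most $K\mu_k^{\beta'/\beta-1}$. So $\exp(e^{ct})$ is attainable whenever $e^{cT}<1/\beta$. Let $\beta\downarrow\alpha(T)$.

(iii) Put $T_1=q\delta+1$. For $T\ge T_1$, equation (\ref{sys}) gives $\E|\bx(T)|^2\le K\E\int_{T-T_1}^T|w|^2dt$. By (\ref{fast}), $v(T,\mu)\le K\nu^K$ for $\mu=\nu^{e^{c(T-T_1)}}$. Hence $\alpha(T)\le Ke^{-c(T-T_1)}$. For $T<T_1$ use $\alpha\le1$.
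\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The three cases exclude each other, since they imply $c_*=0$, $0<c_*<\infty$ and $c_*=\infty$, respectively. If $H_*\ne\R^n$, then (I) follows from Proposition \ref{lower}(i) and Lemma \ref{pen}(i). If $E_*=\R^n$, then (III) follows from Proposition \ref{construct}. Otherwise, Proposition \ref{construct} gives $c_*>0$, and Proposition \ref{lower}(ii) gives $c_*\le c_0$. The bounds on $\alpha$ are parts (ii) and (iii) of Lemma \ref{pen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Let $\mathcal B_i={\rm span}(B,\dots,A^{i-1}B)$ and $\mathcal B_0=0$. Then $\rho$ is the least value of $2i/(2l-1)$ with $D\mathcal B_i\not\subset\mathcal B_{l-1}$. So it can be computed in any basis adapted to this flag. After such a change of basis and a constant state feedback, the drift becomes $(u,X_1,\dots,X_{n-1})$. These changes affect neither attainability nor $\alpha$. In this proof subscripts denote coordinates. Let $(l,i)$ realize the minimum, so that $D_{li}$ is the first nonzero entry of row $l$. Put
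$$f=\sum_{j\ge i}D_{lj}X_j,\qquad d(s)=\sum_{j\ge i}D_{lj}s^{n-j}.$$

\emph{The case $\rho<1$.} Here $i<l$. Let $E=\mathcal B_{l-1}$, and let $(X,u)\in\cH^N$ satisfy (\ref{IJ}) with $F=E$. Then $X_{j-1}=sX_j-e_j$ for $j\ge2$, and $f=0$. So $d(s)X_n$ is a polynomial, and hence so are all $X_j$. If one of $X_i,\dots,X_n$ were nonzero, $X_i$ would have strictly the largest degree among them, contradicting $f=0$. Thus $e_j=0$ for $j>i$, and $\cI(E,E)\subset E$. It follows that $H_*\subset E\ne\R^n$.

\emph{The case $\rho>1$: upper bound for $c_*$.} Here $l\le i$. Use the norms (\ref{tailnorm}), with $\lambda>0$ so large that all zeros of $d$ have real part greater than $-\lambda$. A response with $|w|_0<\infty$ satisfies $f=d(s)X_n$ and $X_i=s^{n-i}X_n$ on $(0,\infty)$. Since $s^{n-i}/d$ is proper, the multiplier argument of Lemma \ref{tail} gives $|X_i|_0\le K|f|_0$. Also $X_i^{(i)}=u$ on $(0,\infty)$ and $X_i^{(i-l)}(0+)=e_l$. The trace inequality in $H^i(0,\infty)$, optimized by scaling, yields
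\begin{equation}\label{trace}
|e_l|\le K\|X_i\|^{1/\rho}\|u\|^{1-1/\rho}\le K|f|_0^{1/\rho}|w|_0^{1-1/\rho}.
\end{equation}
Let $w$ be a stochastic solution with datum $(e,0)$ and finite cost for the weight $\exp(e^{ct})$, where $e^{c\delta}>\rho$. Put $m(T)=\E|y_l|_T^2$, and note that $y_l(t+\delta)=f(t)$. Apply (\ref{trace}) to $w^r$, and use H\"older's inequality and (\ref{iso}). We obtain
$$m(T)\le K\big(\E|f|_T^2\big)^{1/\rho}\le Km(T+\delta)^{1/\rho}.$$
Hence $m(0)\le Km(k\delta)^{\rho^{-k}}$ with $K$ independent of $k$, and the right side tends to zero. So $f=0$, and (\ref{trace}) for $\bar w$ gives $e_l=0$. Therefore $c_*\le(\log\rho)/\delta$.

\emph{The case $\rho>1$: lower bound for $c_*$.} Let $c>0$ satisfy $e^{c\delta}<\rho$. Choose $\sigma>0$ such that
\begin{equation}\label{sigma}
e^{c\delta}(2k-1+\sigma)<2j+\sigma\quad\mbox{whenever }D_{kj}\ne0.
\end{equation}
Choose a row $\kappa$ such that $u=-\kappa X$ gives a Hurwitz drift matrix $\hat A$, and $P>0$ with $P\hat A+\hat A^\top P=-3I$. Put
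$$\gamma(t)=\nu^{e^{ct}},\qquad\tilde X_j=\gamma^{j-1}X_j,\qquad u=-\gamma\kappa\tilde X.$$
The drift of $\tilde X$ is $\big(\gamma\hat A+c\log\gamma\cdot{\rm diag}(0,\dots,n-1)\big)\tilde X$. For large $\nu$, It\^o's formula for $\gamma^{1+\sigma}\langle P\tilde X,\tilde X\rangle$ gives
$$2\sum_j\E\int_0^T\gamma^{2j+\sigma}X_j^2dt\le K\nu^{2n+\sigma}|x|^2+K\sum_{D_{kj}\ne0}\E\int_0^T\gamma(t)^{2k-1+\sigma}X_j(t-\delta)^2dt,$$
with $K$ independent of $T$ and $\nu$. Now $\gamma(t+\delta)=\gamma(t)^{e^{c\delta}}$. By (\ref{sigma}), for large $\nu$ the contribution of $t>\delta$ on the right is at most half of the left side. The rest is at most $K\nu^K|\bx|^2$. Since $|w|^2\le K\sum_j\gamma^{2j}X_j^2$, we obtain (\ref{fast}) with $\nu^\sigma$ in place of $\nu$. Thus $c_*=(\log\rho)/\delta$. Parts (ii) and (iii) of Lemma \ref{pen} give the limit involving $\alpha(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{backward}]
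Here $\Delta=(sI-A_z,B+z\bar B,C+z\bar C)$ with $A_z=-A-z\bar A$, and $S=(0,I,0)$. In particular $SJ^\top=0$.

We first show that $\cI(E,E)\subset\cJ(E,E)$ for every $E$. The $\Bbbk[z]$-module
$$\{\Delta f:\ f\in\Bbbk[z]^N,\ \pi_ESf=0\}$$
contains the range of $sI-A_z$, so it is invariant under $A_z$. Let $e\in\cI(E,E)$. By the Cayley--Hamilton theorem, $A_z^re=\Delta f_r$ for every $r$, where $\pi_ESf_r=0$ and $f_r$ is an $\R[z]$-linear combination of $n$ fixed vectors. For large $r$, as in (\ref{proper}), the vector
$$\sum_{i<r}s^{-i-1}J^\top A_z^ie+s^{-r}f_r$$
belongs to $\cA^N$ and shows that $e\in\cJ(E,E)$. For $E=E_*$ this gives $\cI(E,E)\subset\Phi_E(E)=E$. Hence $H_*\subset E_*$, which excludes (II).

Next, condition (b) of Lemma \ref{alg} always holds for $p=(e,0)$, since $J^\top(sI-A_z)^{-1}e\in\Bbbk[[z]]^N$ is a solution. Thus $\cI(E,E)$ is the common kernel of the rows $\xi(0)$, where $\xi$ ranges over the exponential polynomial rows with
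\begin{equation}\label{modes}
\dot\xi=\xi A+\xi(\cdot+\delta)\bar A,\qquad\big(\xi B+\xi(\cdot+\delta)\bar B\big)E=0,\qquad\xi C+\xi(\cdot+\delta)\bar C=0.
\end{equation}
If (\ref{hautus}) holds, the rows of $e^{-t\Lambda}V$ satisfy (\ref{modes}) with $E=\ker V$. Hence $\cI(E,E)\subset E$ and $H_*\subset E\ne\R^n$.

Conversely, let $E=H_*\ne\R^n$. Choose finitely many solutions of (\ref{modes}) whose values at zero have common kernel $E$. Together with their derivatives, they span a finite-dimensional space of solutions that is invariant under differentiation. A basis of this space forms the rows of a matrix $e^{-t\Lambda}V$ with $\ker V=E$. Evaluating (\ref{modes}) at $t=0$ gives (\ref{hautus}).
\end{proof}

\section{Concluding Remarks}

For linear It\^o systems with constant coefficients and commensurate point delays, we have shown that the best mean-square decay is at most exponential, doubly exponential, or extinction in finite time. The same three cases govern the terminal penalty method. In the middle case the penalized costs diverge on every horizon, although the system can be stabilized at every exponential rate. This cannot happen for delayed backward equations, where the diffusion coefficient is a free control.

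Some questions remain open. Outside the class of Theorem \ref{explicit} we have no formula for $c_*$, and we do not know whether $T^{-1}\log(1/\alpha(T))$ always tends to $c_*$. Our proofs use polynomial algebra in a single shift, so they do not cover incommensurate or distributed delays.

\end{document}
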